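# Maximum Approximated Likelihood with Complex Weights: Exact Unbiasedness and Optimal Link Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood contributions that are integrals are commonly replaced by weighted sums of $R$ integrand values. For integrands of finite smoothness, the standard conditions for efficiency make $R$ grow like a power of the sample size $n$. We show that far fewer values suffice if the weights are complex and the random nodes are independent across observations. First, we construct a linear Monte Carlo rule of random size, with nearly equal weights, whose plug-in estimates are exactly unbiased. This holds for all bounded integrands and all functions holomorphic near the closed convex hull of the rule's values. In regular mixed logit models, the rule gives a $\sqrt n$-consistent simulated likelihood estimator with a bounded expected number of draws per observation. Second, we determine the smallest cap on $R$ that permits efficiency uniformly over regular models whose likelihood is bounded away from zero. On the $d$-dimensional cube it is of order $\log n$ for bounded integrands, asymptotic to $\frac{d}{2k}\log n/\log\log n$ for $k$ bounded derivatives, and of order $(\log n)^{d/(d+1)}$ for analytic integrands. The lower bounds hold for every estimator that evaluates the integrand only at the observed data.

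## 1 Introduction

Let $z_1,\dots,z_n$ be an i.i.d. sample with density $f(\cdot,\theta_0)$, possibly conditional on covariates. The maximum likelihood estimator $\hat\theta_{ML}$ maximizes

$$L_n(\theta)=\frac1n\sum_{i=1}^n\log f(z_i,\theta),\qquad \theta\in\Theta\subset\mathbb R^p. \tag{1.1}$$

In models with random effects or random coefficients,

$$f(z,\theta)=\int_\Omega\varphi(v,z,\theta)\,\omega(v)\,dv \tag{1.2}$$

for a probability density $\omega$ on $\Omega\subset\mathbb R^d$, and only $\varphi$ can be evaluated. A *maximum approximated likelihood* (MAL) estimator $\hat\theta_{MAL}$ maximizes

$$\tilde L_n(\theta)=\frac1n\sum_{i=1}^n\log|\tilde f_i(\theta)|,\qquad \tilde f_i(\theta)=\sum_j w_{ij}\,\varphi(v_{ij},z_i,\theta), \tag{1.3}$$

with nodes and weights that do not depend on $\theta$. The number of nodes per observation, written $R(n)$, is called the *link function*. One evaluation of (1.3) costs $nR(n)$ evaluations of $\varphi$.

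This framework is due to Griebel, Heiss, Oettershagen and Weiser (2019), who use one rule with real weights for all observations. Let $\mathcal E(r)$ be the uniform error of the $r$-point rule for $f$ and its gradient. Under regularity conditions, they prove that $\hat\theta_{MAL}$ is efficient if

$$\sqrt n\,\mathcal E(R(n))\to0. \tag{1.4}$$

For Monte Carlo draws that are independent across observations, the classical requirement is $R(n)/\sqrt n\to\infty$ (Lee, 1995; Gouriéroux and Monfort, 1996). It arises because the logarithm turns a simulation variance of order $1/R$ into a bias of the same order. Kristensen and Salanié (2017) weaken it by correcting leading bias terms. Chérief-Abdellatif et al. (2025) obtain conditions between $\sqrt n$ and $n$ for a related estimator under weak moment assumptions.

The known ways to remove the bias entirely leave the form (1.3). One can simulate moments or scores (McFadden, 1989; Hajivassiliou and McFadden, 1998), as in the recent stochastic gradient methods of Frazier et al. (2026), Lee et al. (2026) and Mendes (2026). One can also replace the logarithm by a randomly truncated series (Blanchet, Glynn and Pei, 2019; Chopin, Crucinio and Singh, 2024). These methods leave two questions about (1.3) unanswered. Must an approximated log-likelihood be biased? And how slowly can the link function grow?

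We answer both by letting the weights be complex. For i.i.d. $X_j$, the $l$-th cumulant of $\sum_jw_jX_j$ is $\sum_jw_j^l$ times that of $X_1$. If $r$ real weights sum to one, then $\sum_jw_j^2\ge1/r$. Complex weights can have $\sum_jw_j^l=0$ for every $2\le l\le r$. The sum is then still random, but each polynomial of degree at most $r$ in it has the expectation it would have without simulation error. For $r=2$ the weights are $(1\pm\mathrm i)/2$, and $|\tilde f_i|$ is the quadratic mean of two integrand values.

Our first main result, Theorem 3, achieves this cancellation at all orders at once. It gives random weights $W_1,\dots,W_N$, within any prescribed $\ell_1$-distance $\varepsilon$ of equal weights, such that

$$\mathbb E\,\psi\Big(\sum_{j=1}^NW_jX_j\Big)=\psi(\mathbb EX_1).$$

Here the $X_j$ are any bounded i.i.d. vectors, and $\psi$ is any function holomorphic near a compact convex set that contains the sum. The size $N$ has geometric tails. Given a positive simulator with known bounds, (1.3) becomes exactly unbiased for (1.1). Under moment conditions its maximizer is $\sqrt n$-consistent at bounded expected cost per observation (Theorem 5).

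Our second main result, Theorem 7, determines the optimal link function when the number of nodes per observation is capped. Table 1 summarizes it. It concerns regular models on $\Omega=[0,1]^d$ in which $f$ is bounded below, and $\varphi$ and its first three $\theta$-derivatives are bounded in the stated class. The upper bounds are attained by (1.3) with complex weights and with random nodes that are independent across observations. The lower bounds are worst-case bounds over the class. They apply to every estimator, adaptive or randomized, that evaluates $\varphi$ only at the observed $z_i$, at no more than $R(n)$ nodes each.

| Integrand as a function of $v$ | Link function from (1.4), any $\gamma>0$ | Optimal link function |
|---|---|---|
| bounded | $n^{1+\gamma}$ | order $\log n$ |
| $k$ derivatives | $n^{d/(2k)+\gamma}$ | $\sim\dfrac d{2k}\,\dfrac{\log n}{\log\log n}$ |
| $k$ mixed derivatives | $n^{1/(2k)+\gamma}$ | $\sim\dfrac1{2k}\,\dfrac{\log n}{\log\log n}$ |
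| analytic | order $(\log n)^d$ | order $(\log n)^{d/(d+1)}$ |

*Table 1: Nodes per observation for efficient estimation.*

Several ingredients have antecedents. Imaginary noise is used to cancel Gaussian measurement error by Stefanski (1989) and Novick and Stefanski (2002); our weights need no distributional assumption. The zeros of the truncated exponential series, from which our simplest weights are built, go back to Szegő (1924). They also serve as complex time steps for differential equations (George, Jung and Mangan, 2021). Telescoping over a random level is the idea of McLeish (2011) and Rhee and Glynn (2015). Here the telescoping takes place inside the probability law of the weights, so no correction term appears in the estimator. Polynomials of logarithmic degree and pairs of indistinguishable priors are familiar from functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016), and disjoint bumps from Bakhvalov (1959).

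Section 2 gives a perturbation lemma for likelihood maximizers. Section 3 constructs the weights, and Section 4 applies them to MAL estimation. Section 5 proves the entries of Table 1. Section 6 treats the mixed logit and Butler–Moffitt models, and Section 7 concludes. Two technical lemmas are in the Appendix.

## 2 Asymptotic theory with perturbed log-likelihoods

Throughout, $\Theta$ is a fixed compact convex set. We write $D^j$ for the array of $j$-th derivatives in $\theta$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable. The constants $c,C>0$ may change from line to line. Since Section 5 concerns uniformity over classes of models, the model may depend on $n$ unless it is called fixed.

**Assumption A.** There is a constant $B$, independent of $n$, such that

(i) $\Theta$ contains the ball of radius $1/B$ around $\theta_0$;

(ii) $f$ is positive and three times continuously differentiable in $\theta$, with $\mathbb E\sup_\theta\|D^j\log f(z,\theta)\|^2\le B^2$ for $j=1,2,3$;

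(iii) $L_0(\theta):=\mathbb E\log[f(z,\theta)/f(z,\theta_0)]\le-\|\theta-\theta_0\|^2/B$ on $\Theta$.

Put $\mathcal I=-D^2L_0(\theta_0)$, so that $\mathcal I\succeq(2/B)\,\mathrm{Id}$. For a fixed model satisfying (i) and (ii), condition (iii) says that $\theta_0$ is identified and $\mathcal I$ is nonsingular. We call an estimator $\hat\theta$ *efficient* if $\sqrt n(\hat\theta-\hat\theta_{ML})\overset p\to0$.

The following lemma is a version of the standard argument for extremum estimators (Newey and McFadden, 1994). It asks for a rate only at $\theta_0$, and only after averaging over the observations.

**Lemma 1.** *Let Assumption A hold, and let $\Delta_n=\tilde L_n-L_n$ be three times continuously differentiable with probability tending to one. Assume that (i) $\sup_\theta\|D^3\Delta_n(\theta)\|=O_p(1)$; (ii) $D^2\Delta_n(\theta)\overset p\to0$ for each $\theta$; (iii) $\sqrt n\,D\Delta_n(\theta_0)=O_p(1)$. Then*

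$$\sqrt n(\hat\theta_{MAL}-\hat\theta_{ML})=\mathcal I^{-1}\sqrt n\,D\Delta_n(\theta_0)+o_p(1).$$

*Proof.* By (i), (ii) and a finite net of $\Theta$, we have $\sup_\theta\|D^2\Delta_n\|=o_p(1)$. By A(ii) and the inequalities of Markov and Chebyshev, the same argument applies to $L_n-L_0$. Hence $\sup_\theta\|D^2(\tilde L_n-L_0)\|=o_p(1)$. Moreover $DL_0(\theta_0)=0$, so $D\tilde L_n(\theta_0)=O_p(n^{-1/2})$.

Put $h=\hat\theta_{MAL}-\theta_0$. Expanding $\tilde L_n-L_0$ and using A(iii) gives

$$0\le\tilde L_n(\hat\theta_{MAL})-\tilde L_n(\theta_0)\le-\|h\|^2/B+O_p(n^{-1/2})\|h\|+o_p(1)\|h\|^2 .$$

Thus $h=O_p(n^{-1/2})$, and $\hat\theta_{MAL}$ is interior with probability tending to one. Since $D^2L_0$ is $B$-Lipschitz, the first-order condition yields

$$\sqrt n\,h=\mathcal I^{-1}\sqrt n\,D\tilde L_n(\theta_0)+o_p(1). \tag{2.1}$$

Now subtract the same expansion for $\Delta_n=0$. ∎

## 3 Quadrature with complex weights

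### 3.1 Weights of finite order

A *weight vector* is a finite complex sequence $w$ with $\sum_jw_j=1$. Its power sums are $s_l(w)=\sum_jw_j^l$. We say that $w$ has *order* $m$ if $s_l(w)=0$ for $2\le l\le m$.

Let $X_j=(X_j^1,\dots,X_j^m)$ be i.i.d. real vectors, whose coordinates may coincide, and put $U=\sum_jw_jX_j$. Joint cumulants are multilinear and additive over independent summands. The moment–cumulant formula therefore gives

$$\mathbb E\,[U^1\cdots U^m]=\sum_{\mathcal P}\prod_{b\in\mathcal P}s_{|b|}(w)\,\operatorname{cum}(X_1^l:l\in b), \tag{3.1}$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,m\}$. The formula is valid if one coordinate is integrable and the others are bounded. If $w$ has order $m$, only the partition into singletons contributes, and

$$\mathbb E\,[U^1\cdots U^m]=\mathbb EX_1^1\cdots\mathbb EX_1^m . \tag{3.2}$$

We need weights of high order that are also small.

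**Lemma 2.** *(a) Define $w_1,\dots,w_r$ by*

$$\prod_{j=1}^r(1+w_jx)=\sum_{l=0}^r\frac{x^l}{l!}. \tag{3.3}$$

*Then $w$ is a weight vector of order $r$, and $|w_j|\le8/r$.*

*(b) For $1\le k\le M$, let $\prod_{j=1}^k(1+u_jx)$ be the Taylor polynomial of order $k$ of $e^x(1+x/M)^{-M}$, where some $u_j$ may vanish. Then $(1/M,\dots,1/M,u_1,\dots,u_k)\in\mathbb C^{M+k}$ is a weight vector of order $k$, and $|u_j|\le4/\sqrt{kM}$.*

*Proof.* Put $k=r$ in case (a). In both cases the product of $1+w_jx$ over all weights is $e^x+O(x^{k+1})$. Its logarithm is $\sum_l(-1)^{l-1}s_l(w)x^l/l$. Hence $s_1=1$ and $s_2=\dots=s_k=0$.

For the bounds, let $g$ be holomorphic near the disc $|x|\le\varrho$, with $|g|\le k/4$ on that disc. By Cauchy's estimates, on $|x|\le\varrho/2$ the function $e^g$ differs from its Taylor polynomial of order $k$ by at most

$$e^{k/4}2^{-k}<e^{-k/4}\le|e^{g(x)}| .$$

So the reciprocal zeros of that polynomial have modulus at most $2/\varrho$.

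For (a), take $g(x)=x$ and $\varrho=r/4$. For (b), take $g(x)=x-M\log(1+x/M)$ and $\varrho=\sqrt{kM}/2$. This choice is admissible because $|g(x)|\le|x|^2/M$ for $|x|\le M/2$. ∎

### 3.2 Exactly unbiased weights

For $0<\varepsilon\le1$ put

$$K=\lceil100/\varepsilon^2\rceil,\qquad r_0(\varepsilon)=\lceil K\log_2(96K^2)\rceil=O\big(\varepsilon^{-2}\log(2/\varepsilon)\big).$$

**Theorem 3.** *For every $\varepsilon\in(0,1]$ and every integer $r\ge r_0(\varepsilon)$, there is a random weight vector $W=(W_1,\dots,W_N)$ with the following properties.*

*(a) Almost surely, $\sum_j|W_j-1/N|\le\varepsilon$ and $\sum_j|W_j|^2\le70/r$.*

*(b) $N\ge r$, $\mathbb EN\le r+1$, and $\mathbb P(N>L)\le48K\,2^{-L/K}$ for $L\ge r$.*

*(c) Let $X_1,X_2,\dots$ be bounded i.i.d. vectors in $\mathbb R^m$, independent of $W$, and put $U=\sum_jW_jX_j$. Assume that $U$ lies almost surely in a compact convex set $\mathcal K\subset\mathbb C^m$, and that $\psi$ is holomorphic on a neighborhood of $\mathcal K$. Then*

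$$\mathbb E\,\psi(U)=\psi(\mathbb EX_1).$$

*Proof.* We start from deterministic vectors of increasing order and join consecutive ones by probability measures on circles.

*The vectors.* For $L\ge r$ put $k_L=\lfloor L/K\rfloor$. Let $w^{(L)}\in\mathbb C^L$ be the vector of Lemma 2(b) with $k=k_L$ and $M=L-k_L$. For $L>r$ put

$$w_L^+=w^{(L)},\qquad w_L^-=(w^{(L-1)},0).$$

Both lie in $\mathbb C^L$ and have order $k_{L-1}$. Write $\bar w_L=(1/L,\dots,1/L)$.

Each of $w=w_L^\pm$ has $M$ entries equal to $1/M$, with $L-M\le2L/K$ and $k/M\le1/(K-1)$. Lemma 2(b) gives

$$\|w-\bar w_L\|_{\ell_1}\le\frac{2(L-M)}L+4\sqrt{\frac kM}\le\frac4K+\frac4{\sqrt{K-1}}\le\frac\varepsilon2,\qquad\|w\|^2\le\frac{17}M\le\frac{17}{0.98\,L}.$$

The same bounds hold for $w^{(r)}$ with $L=r$.

For $t\in\mathbb C$ define the weight vectors

$$w_L^\pm(t)=\bar w_L+t\,(w_L^\pm-\bar w_L).$$

The two summands are orthogonal, so $\|w_L^\pm(t)\|^2\le4\|w_L^\pm\|^2$ when $|t|=2$. Hence $w^{(r)}$ and all $w_L^\pm(t)$ with $|t|=2$ satisfy (a).

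*The law of $W$.* Let $dt$ be normalized arc length on the circle $|t|=2$. On this circle define, for $k\ge0$,

$$\Gamma_k(t)=2\operatorname{Re}\sum_{l>k}t^{-l}=\sum_{l>k}\big(t^{-l}+(t/4)^l\big).$$

Then $|\Gamma_k|\le2^{1-k}$ and $1+\Gamma_0(t)=3/|t-1|^2\ge1/3$. For a polynomial $h(t)=\sum_lh_lt^l$,

$$\int h\,\Gamma_k\,dt=\sum_{l>k}h_l,\qquad\int h\,(1+\Gamma_0)\,dt=h(1). \tag{3.4}$$

Put $\pi_L=12\cdot2^{-k_{L-1}}$ for $L>r$, and $\beta_L=1-\sum_{l>L}\pi_l$ for $L\ge r$. Summing geometric series gives

$$1-\beta_L\le48K\,2^{-L/K},\qquad\sum_{L\ge r}(1-\beta_L)\le96K^2\,2^{-r/K}\le1 . \tag{3.5}$$

In particular $0\le\beta_L\le1$. Define

$$\mu_L^\pm(t)=\frac{\pi_L}2\big(1+\Gamma_0(t)\big)\pm\frac{\beta_L+\beta_{L-1}}2\,\Gamma_{k_{L-1}}(t).$$

These functions are nonnegative because $\pi_L/6=2^{1-k_{L-1}}$. Each has integral $\pi_L/2$.

With probability $\beta_r$, let $N=r$ and $W=w^{(r)}$. For each $L>r$ and each sign, let $N=L$ and $W=w_L^\pm(t)$ with probability $\mu_L^\pm(t)\,dt$. This defines a probability law with $\mathbb P(N\le L)=\beta_L$. Property (a) holds, and (3.5) gives (b).

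*Unbiasedness.* Let $q$ be a polynomial on $\mathbb C^m$, and put $H(w)=\mathbb E\,q(\sum_jw_jX_j)$. By (3.1), $H$ is a polynomial in the power sums of $w$. For $w\in\mathbb C^L$,

$$s_l\big(\bar w_L+t(w-\bar w_L)\big)=\sum_{a=0}^l\binom laL^{a-l}\,t^a\sum_{j=1}^L(w_j-1/L)^a .$$

The coefficient of $t^a$ depends on $w$ only through $s_1(w),\dots,s_a(w)$. Therefore the polynomials $h^\pm(t)=H(w_L^\pm(t))$ have the same coefficients up to degree $k_{L-1}$. By (3.4),

$$\int(h^+-h^-)\,\Gamma_{k_{L-1}}\,dt=h^+(1)-h^-(1).$$

Write $H_L=H(w^{(L)})$, so that $h^+(1)=H_L$ and $h^-(1)=H_{L-1}$. Since $\pi_L=\beta_L-\beta_{L-1}$, for $L>r$ we obtain

$$\begin{aligned}\mathbb E[H(W);N=L]&=\frac{\beta_L-\beta_{L-1}}2(H_L+H_{L-1})+\frac{\beta_L+\beta_{L-1}}2(H_L-H_{L-1})\\&=\beta_LH_L-\beta_{L-1}H_{L-1}.\end{aligned}$$

Thus $\mathbb E[H(W);N\le L]=\beta_LH_L$. By (3.2), $H_L=q(\mathbb EX_1)$ as soon as $k_L\ge\deg q$. The variable $H(W)$ is bounded by (a), so letting $L\to\infty$ proves (c) for polynomials.

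In particular $\mathbb EX_1=\mathbb EU\in\mathcal K$. By the Oka–Weil theorem (Hörmander, 1990), a function holomorphic near a compact convex subset of $\mathbb C^m$ is a uniform limit of polynomials on that set. This proves (c) in general. ∎

**Remark 4.** Any $W$ with property (c) has $\mathbb E\,s_2(W)=0$, as the choice $\psi(x)=x^2$ shows. So the weights cannot be real. Since $s_2(W)=1/N+\sum_j(W_j-1/N)^2$, property (a) then forces $\varepsilon^2\ge\mathbb E[1/N]\ge1/\mathbb EN$. The size $r_0(\varepsilon)$ is therefore optimal up to a logarithmic factor. Finally, $N$ cannot be bounded. If $N\le L$ and the $X_j$ are Bernoulli with mean $x$, then $\mathbb EU^{L+1}$ is a polynomial in $x$ of degree at most $L$.

## 4 Maximum approximated likelihood with complex weights

A *simulator* $X(\xi,z,\theta)$ is a real linear combination of a fixed number of values $\varphi(v,z,\theta)$ that satisfies $\mathbb E_\xi X(\xi,z,\theta)=f(z,\theta)$. Its nodes and coefficients depend only on a random seed $\xi$. The *crude simulator* is $X=\varphi(\xi,z,\theta)$ with $\xi\sim\omega$.

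We draw i.i.d. seeds $\xi_{ij}$, independent of the data and the weights, and put

$$\tilde f_i(\theta)=\sum_jW_{ij}\,X(\xi_{ij},z_i,\theta). \tag{4.1}$$

This has the form (1.3). Seeds and weights stay fixed during the maximization.

### 4.1 A random number of nodes

**Theorem 5.** *Consider a fixed model satisfying Assumption A. Assume that there are functions $a(z)>0$, $\kappa(z)\ge1$ and $G(\xi,z)$, with $\kappa$ known, such that (i) $a\le X\le\kappa a$; (ii) $X$ is three times continuously differentiable in $\theta$, with $\|D^jX\|\le aG$ for $j=1,2,3$; (iii) $\mathbb E\kappa^4+\mathbb EG^4<\infty$.*

*Given the data and an integer $R\ge1$, draw the vectors $W_i$ independently from Theorem 3, with $\varepsilon_i=1/(2\kappa(z_i))$ and $r_i=\max\{R,r_0(\varepsilon_i)\}$. Then, with $C$ independent of $n$ and $R$:*

*(a) The expected number of simulator calls per observation is at most $R+C$, and*

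$$\mathbb E[\tilde L_n(\theta)\mid z_1,\dots,z_n]=L_n(\theta)\qquad\text{for all }\theta .$$

*(b) For fixed $R$, $\sqrt n(\hat\theta_{MAL}-\hat\theta_{ML})\overset d\to N(0,\mathcal I^{-1}\Sigma_R\mathcal I^{-1})$ with $\|\Sigma_R\|\le C/R$. This difference is asymptotically independent of $\sqrt n(\hat\theta_{ML}-\theta_0)$.*

*(c) If $R=R(n)\to\infty$ at any rate, then $\hat\theta_{MAL}$ is efficient.*

*Proof.* We omit the index $i$. The cost bound follows from Theorem 3(b) and (iii). By Theorem 3(a), $\tilde f$ lies within distance $a/2$ of the interval $[a,\kappa a]$. The set of such points is compact, convex and contained in the open right half-plane. Apply Theorem 3(c) to the principal logarithm and take real parts. This proves (a).

Put $\bar G=\sum_j|W_j|G(\xi_j,z)$. Since $\sum_j|W_j|\le2$, Jensen's inequality gives $\mathbb E\bar G^4\le16\,\mathbb EG^4$. Since $|\tilde f|\ge a/2$, the chain rule gives

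$$\sup_\theta\|D^j\log\tilde f\|\le C(1+\bar G)^j,\qquad j=1,2,3 .$$

The case $j=3$ and A(ii) give condition (i) of Lemma 1. The cases $j=1,2$ allow us to differentiate (a) twice. So $D^2\Delta_n(\theta)$ is an average of i.i.d. centered terms with second moments bounded uniformly in $R$. This gives condition (ii).

Likewise, $D\Delta_n(\theta_0)$ is an average of i.i.d. terms $\zeta$ with $\mathbb E[\zeta\mid z]=0$, where

$$\zeta=\operatorname{Re}\Big[\frac1{\tilde f}\sum_jW_jY_j\Big],\qquad Y_j=DX_j-X_j\frac{Df}f,\qquad X_j=X(\xi_j,z,\theta_0).$$

Given $z$ and $W$, the $Y_j$ are i.i.d. and centered, with $\|Y_j\|\le a\,(G(\xi_j,z)+\kappa\,\mathbb E[G\mid z])$. Hence

$$\mathbb E\|\zeta\|^2\le\frac{4\cdot70}R\,\mathbb E\big(G+\kappa\,\mathbb E[G\mid z]\big)^2\le\frac CR .$$

This gives condition (iii), and Lemma 1 yields (c). For (b), put $\Sigma_R=\operatorname{Var}\zeta$. The vector $\zeta$ is uncorrelated with the score $D\log f(z,\theta_0)$. The claim follows from Lemma 1, expansion (2.1) and the joint central limit theorem. ∎

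### 4.2 A fixed number of nodes

We now give every observation the same deterministic weights (3.3). The simulator need not be positive.

**Theorem 6.** *Let Assumption A hold, and let $Z=X/f-1$ be the relative error of a simulator that may depend on $n$. Assume that (i) $|Z|\le\eta_n$; (ii) $Z$ is three times continuously differentiable in $\theta$, with $\|D^jZ\|\le G(\xi,z)$ for $j=1,2,3$ and $\sup_n\mathbb EG^4<\infty$. Use the weights (3.3) in (4.1), with $r=r(n)\to\infty$. Then $\hat\theta_{MAL}$ is efficient in each of the following cases.*

*(a) $\eta_n=\eta\ge1$ is constant and $r\ge C_1\,p\,\eta^2\log n$, where $C_1$ is an absolute constant.*

*(b) $\eta_n\le1/16$ and $\sqrt n\,(8\eta_n)^r\to0$.*

Condition (b) takes the place of (1.4). The error of the underlying rule now enters with the exponent $r$.

*Proof.* Put $\rho_i(\theta)=\sum_jw_jZ(\xi_{ij},z_i,\theta)$ and $\bar G_i=\sum_j|w_j|G(\xi_{ij},z_i)$. Then

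$$\Delta_n=\frac1n\sum_i\log|1+\rho_i| .$$

By Lemma 2, $\sum_j|w_j|\le8$ and $\sum_j|w_j|^2\le64/r$. Given $z$, the variables $Z$, $DZ$ and $D^2Z$ are centered. Jensen's inequality and an expansion of fourth moments give, for each $\theta$,

$$\mathbb E\bar G_i^4\le C,\qquad\|D\rho_i\|_{L^4}+\|D^2\rho_i\|_{L^4}\le Cr^{-1/2}. \tag{4.2}$$

Hoeffding's inequality, applied to real and imaginary parts, gives

$$\mathbb P(|\rho_i(\theta)|>x)\le4\exp\Big(-\frac{rx^2}{256\,\eta_n^2}\Big),\qquad\text{hence}\qquad\|\rho_i(\theta)\|_{L^q}\le C_2\,\eta_n\sqrt{q/r} \tag{4.3}$$

for $q\ge1$, with an absolute constant $C_2$.

Let $\mathcal G_n$ be the event that $|\rho_i(\theta)|\le1/2$ for all $i$ and $\theta$. In case (b) it always occurs. In case (a), each $\rho_i$ is $\bar G_i$-Lipschitz, and $\max_i\bar G_i\le n$ with probability tending to one. Take a net of $\Theta$ with mesh $1/(4n)$ and $O(n^p)$ points. By (4.3), the probability that some $|\rho_i|$ exceeds $1/4$ on the net is

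$$O\big(n^{p+1}e^{-r/(4096\eta^2)}\big).$$

So $\mathbb P(\mathcal G_n)\to1$ if $C_1$ is large enough.

On $\mathcal G_n$ we have

$$\|D^3\log(1+\rho_i)\|\le C(1+\bar G_i)^3,\qquad\|D^2\log(1+\rho_i)\|\le2\|D^2\rho_i\|+4\|D\rho_i\|^2 .$$

Together with (4.2), this gives conditions (i) and (ii) of Lemma 1.

It remains to show that $\sqrt n\,D\Delta_n(\theta_0)\overset p\to0$. Choose $m\le r$ and $\lambda\le1/2$ such that

$$\|\rho_i(\theta_0)\|_{L^{4m}}\le\lambda,\qquad\sqrt n\,\lambda^m\to0 .$$

In case (b), take $m=r$ and $\lambda=8\eta_n$. In case (a), take $m=\lceil\log_2n\rceil$ and $\lambda=1/2$, which (4.3) permits if $C_1$ is large enough. At $\theta_0$, write

$$\frac{D\rho_i}{1+\rho_i}=S_i+\frac{(-\rho_i)^mD\rho_i}{1+\rho_i},\qquad S_i=\sum_{l=0}^{m-1}(-\rho_i)^lD\rho_i .$$

Each term of $S_i$ is a product of at most $r$ weighted sums of centered variables. Therefore (3.2) gives $\mathbb E[S_i\mid z_i]=0$. By Hölder's inequality and (4.2),

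$$\|\rho_i^l\,D\rho_i\|_{L^2}\le Cr^{-1/2}\lambda^l\qquad(0\le l\le m).$$

So $n^{-1/2}\sum_iS_i$ has second moment $O(1/r)$. On $\mathcal G_n$, the remaining terms contribute at most $2n^{-1/2}\sum_i|\rho_i|^m\|D\rho_i\|$. This has expectation $O(\sqrt n\,\lambda^m)$. Lemma 1 completes the proof. ∎

## 5 The optimal link function

In this section $\Omega=[0,1]^d$ and $\omega=1$. Let $F$ be one of the following normed spaces of real functions on $\Omega$.

(a) *Bounded integrands.* $F$ consists of the bounded measurable functions, with the supremum norm.

(b) *Finite smoothness.* $F=C^k$ or $F=C^k_{\rm mix}$, with $k\ge1$. The norm is the largest supremum norm of a partial derivative of total order at most $k$, or of order at most $k$ in each variable, respectively. Put $\alpha=k/d$ for $C^k$ and $\alpha=k$ for $C^k_{\rm mix}$.

(c) *Analytic integrands.* $F$ consists of the functions with a bounded holomorphic extension to a fixed bounded convex open neighborhood of $\Omega$ in $\mathbb C^d$. The norm is the supremum of the extension's modulus.

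Fix $B\ge128$. The class $\mathcal M(F)$ consists of the models that satisfy Assumption A with this constant and have the following two properties. First, $f\ge1/B$. Second, $\varphi$ is three times continuously differentiable in $\theta$, and every component of $D^j\varphi(\cdot,z,\theta)$, $0\le j\le3$, has $F$-norm at most $B$. As in Griebel et al. (2019), no smoothness in $z$ is required.

An *$R$-point estimator* may use the data, the sample space with its dominating measure, and independent random numbers. It learns about $\varphi$ only through queries. A query $(i,v)$ returns the whole function $\theta\mapsto\varphi(v,z_i,\theta)$. Queries may depend measurably on all earlier answers, but each index $i$ may be used at most $R$ times. Every MAL estimator with at most $R$ nodes per observation is of this kind.

**Theorem 7.** *Define $R_-(n)$ and $R_+(n)$ in the three cases by*

$$\begin{array}{lll}
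\text{(a)}&R_-=c\log n,&R_+=C\log n,\\[2mm]
\text{(b)}&R_-=\dfrac{1-\gamma}{2\alpha}\,\dfrac{\log n}{\log\log n},\qquad&R_+=\dfrac{1+\gamma}{2\alpha}\,\dfrac{\log n}{\log\log n},\\[4mm]
\text{(c)}&R_-=c\,(\log n)^{d/(d+1)},&R_+=C\,(\log n)^{d/(d+1)},
\end{array}$$

*rounded down to integers. Here $\gamma\in(0,1)$ is arbitrary, and $c,C>0$ are suitable constants, which in case (a) do not depend on $d$. Then the following hold.*

*(i) There is a MAL estimator with complex weights and at most $R_+(n)$ nodes per observation that is efficient along every sequence of models in $\mathcal M(F)$.*

*(ii) Let $\Theta=[-\frac14,\frac14]$. For every sequence of $R_-(n)$-point estimators $\hat\theta$, there are models in $\mathcal M(F)$, one for each large $n$, and numbers $t_n\to\infty$ such that*

$$\mathbb P\big(\sqrt n\,|\hat\theta-\theta_0|\ge t_n\big)\ge\tfrac14 .$$

So below the threshold, even uniform $\sqrt n$-consistency is impossible.

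### 5.1 Upper bounds

*Proof of Theorem 7(i).* In case (a), apply Theorem 6(a) to the crude simulator, with $\eta=B^2+1$ and a constant $G$.

In the other cases we use standard interpolation bounds. For $M\ge2$ there are linear operators $A_Mg=\sum_{l\le M}g(v_l)\,b_l$, with fixed nodes $v_l$ and bounded real functions $b_l$, such that

$$\|g-A_Mg\|_\infty\le\mathcal E_M\|g\|_F,\qquad\mathcal E_M=\begin{cases}CM^{-\alpha}(\log M)^C&\text{in case (b)},\\Ce^{-cM^{1/d}}&\text{in case (c)}.\end{cases}$$

One can take piecewise polynomial interpolation for $C^k$ (Novak, 1988), sparse grid interpolation for $C^k_{\rm mix}$ (Barthelmann, Novak and Ritter, 2000), and tensor Chebyshev interpolation in case (c) (Gaß et al., 2018).

Use the interpolant as a control variate:

$$X(\xi,z,\theta)=\int_\Omega A_M\varphi\,dv+(\varphi-A_M\varphi)(\xi),\qquad\xi\text{ uniform on }\Omega .$$

Every component of $D^j(X-f)$, $0\le j\le3$, is bounded by $2B\mathcal E_M$. So conditions (i) and (ii) of Theorem 6 hold with $\eta_n=2B^2\mathcal E_M$ and a constant $G$. The $r$ copies of $X$ share the interpolation nodes, so (4.1) uses at most $M+r$ nodes. Write $R=R_+(n)$.

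In case (b), take $M=\lfloor R/\log R\rfloor$ and $r=R-M$. Since $\log R\sim\log\log n$,

$$r\log(8\eta_n)=-(\alpha+o(1))\,R\log R=-\frac{1+\gamma+o(1)}2\,\log n .$$

In case (c), take $M=r=\lfloor R/2\rfloor$. Then $r\log(8\eta_n)\le-c'R^{1+1/d}$ for large $n$, with $c'>0$ independent of the constant in $R_+$. This is at most $-\log n$ if that constant is large enough. In both cases Theorem 6(b) applies. ∎

### 5.2 Lower bounds

For $\|g\|_F\le1$ put $a(g)=1+\frac12\int_\Omega g\,dv\in[\frac12,\frac32]$. Let $P_+$ and $P_-$ be probability laws on the unit ball of a finite-dimensional space of continuous functions in $F$. We call them an *$(R,\delta)$-pair* if

1. for all $v_1,\dots,v_R\in\Omega$, the vector $(g(v_1),\dots,g(v_R))$ has the same law under $P_+$ and $P_-$; and
2. $\frac12\big|\mathbb E_+[1/a(g)]-\mathbb E_-[1/a(g)]\big|\ge\delta$.

The next lemma turns such a pair into correctly specified models that no $R$-point estimator can separate.

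**Lemma 8.** *Assume that an $(R,\delta)$-pair exists with $0<\delta\le1/25$, and let $\Theta=[-\frac14,\frac14]$. Then for every $n$ and every $R$-point estimator there is a model in $\mathcal M(F)$ with $\mathbb P(|\hat\theta-\theta_0|\ge\delta/16)\ge1/4$.*

*Proof.* Replacing $P_-$ by a mixture of $P_-$ and $P_+$, we may assume equality in property 2. Let $Q$ be the law of $(\chi,g)$, where $\chi$ is a uniform sign and $g\sim P_\chi$. Write $a=a(g)$. For $\theta\in\Theta$ we have $a+\theta\chi\in[\frac14,\frac74]$. Hence

$$\Psi(\theta)=\mathbb E_Q\,\frac\chi{a+\theta\chi}\qquad\text{satisfies}\qquad|\Psi(0)|=\delta,\quad\frac{16}{49}\le-\Psi'\le16 .$$

So $\Psi$ has a zero $\theta^*$ with $\delta/16\le|\theta^*|\le49\delta/16<1/8$.

Define the finite measure $d\Pi=dQ/(a+\theta^*\chi)$, and let $\ell$ be its total mass. Since $\Psi(\theta^*)=0$,

$$\int\chi\,d\Pi=0,\qquad\int a\,d\Pi=1. \tag{5.1}$$

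*The models.* Let $\mathbb T=\mathbb R/\mathbb Z$. Choose a measurable map $\tau$ on $\mathbb T$ that carries the uniform distribution to $\Pi/\ell$. The sample space is $\{1,\dots,n^2\}\times\mathbb T$, and the dominating measure is $\ell$ times its uniform distribution.

A model is indexed by a sign $\varsigma$ and a vector $b\in\mathbb T^{n^2}$. For $z=(l,u)$, put $(\chi_z,g_z)=\tau(u+b_l)$ and

$$\varphi(v,z,\theta)=1+\tfrac12g_z(v)+\varsigma\,\theta\,\chi_z,\qquad\theta_0=\varsigma\,\theta^* .$$

By (5.1), $f(z,\theta)=a(g_z)+\varsigma\theta\chi_z$ is a probability density for every $\theta$. We have $f\ge1/4$, $\|\varphi\|_F\le2$ and $D\varphi=\pm1$. Moreover $|D^j\log f|\le128$ for $j=1,2,3$, and $D^2\log f\le-16/49$. The expected score vanishes at $\theta_0$, so A(iii) holds. Thus every such model lies in $\mathcal M(F)$.

*Indistinguishability.* Draw $\varsigma$ and $b$ uniformly and independently. The true density is $a(g_z)+\theta^*\chi_z$, whatever the sign. So the sample can be generated as

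$$z_i=(l_i,\;u_i-b_{l_i}),$$

where $\varsigma$, $b$, the $l_i$ and the $u_i$ are independent, each $l_i$ is uniform, and $(\chi_i,g_i)=\tau(u_i)$ has law $Q$.

The $l_i$ are distinct with probability at least $1-\binom n2/n^2\ge1/2$. Condition on this event. The shifts $b_{l_i}$ are then independent and uniform. Hence the data are independent of $\varsigma$ and all the $(\chi_i,g_i)$ jointly.

A query $(i,v)$ reveals exactly $g_i(v)$ and $y_i=\varsigma\chi_i$. The $y_i$ are uniform signs, independent of $\varsigma$. Given $\varsigma$, the data and the $y_i$, the functions $g_i$ are independent with laws $P_{\varsigma y_i}$.

Change these laws from $P_{y_i}$ to $P_{-y_i}$ one index at a time. When the other functions and the estimator's random numbers are held fixed, the estimator makes at most $R$ adaptive evaluations of $g_i$. By Lemma 10 in the Appendix, each change leaves the law of $\hat\theta$ unaltered.

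So, on the conditioning event, $\hat\theta$ is independent of $\varsigma$. It follows that $|\hat\theta-\varsigma\theta^*|\ge|\theta^*|$ with conditional probability at least $1/2$. The unconditional probability is at least $1/4$, and the same bound then holds for some value of $(\varsigma,b)$. ∎

*Proof of Theorem 7(ii).* Put $R=R_-(n)$. Lemma 11 in the Appendix provides $(R,\delta_n)$-pairs such that, for large $n$,

$$\log\frac1{\delta_n}\le\begin{cases}C'R&\text{in case (a)},\\(\alpha+o(1))\,R\log R&\text{in case (b)},\\C'R^{1+1/d}&\text{in case (c)}.\end{cases}$$

We may assume $\delta_n\le1/25$. In case (b), the right-hand side is $\frac12(1-\gamma+o(1))\log n$. In cases (a) and (c), it is at most $\frac14\log n$ if the constant in $R_-$ is small enough. In case (a), $C'$ does not depend on $d$. Now apply Lemma 8 and put $t_n=\sqrt n\,\delta_n/16$. ∎

**Remark 9.** Both restrictions on an $R$-point estimator matter. The cap applies to every observation, whereas Theorem 5 bounds only the expected number of nodes. Also, $\varphi$ is evaluated only at the observed data. The method of simulated moments uses other values of $z$ and is not covered by Theorem 7(ii).

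## 6 Examples

In both examples we assume A(i) and A(iii), which concern only the exact likelihood.

**Example I (mixed logit).** An individual chooses among $J$ alternatives on each of $T$ occasions. With $\omega$ the standard normal density on $\mathbb R^d$ and $\theta=(\mu,\mathbf C)$,

$$\varphi(v,z,\theta)=\prod_{t=1}^T\frac{\exp\big(x_{ty_t}^\top(\mu+\mathbf Cv)\big)}{\sum_{j=1}^J\exp\big(x_{tj}^\top(\mu+\mathbf Cv)\big)} .$$

Since $\Theta$ is compact, for $j=1,2,3$,

$$J^{-T}e^{-C\|x\|(1+\|v\|)}\le\varphi\le1,\qquad\|D^j\varphi\|\le C(1+\|x\|)^3(1+\|v\|)^3 .$$

Let $\mathcal B$ be the centered ball of Gaussian measure $1/2$. Draw $\xi'$ from $\omega$ conditioned on $\mathcal B$, and $\xi''$ from $\omega$ conditioned on the complement. The simulator

$$X=\tfrac12\varphi(\xi',z,\theta)+\tfrac12\varphi(\xi'',z,\theta)$$

satisfies condition (i) of Theorem 5 with $a(z)=c\,e^{-C\|x\|}$ and $\kappa=1/a$.

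Suppose that $\|x\|$ has all exponential moments, as it does for Gaussian covariates. Then $\kappa$ and $G$ have moments of all orders, which gives the remaining conditions of Theorem 5 as well as A(ii). The simulated log-likelihood is therefore exactly unbiased, and its maximizer is $\sqrt n$-consistent with a bounded expected number of draws per observation. No uniform lower bound on $f$ is needed.

If the covariates are bounded, then $f$ is bounded below, and Theorem 6(a) applies to the crude simulator. Ordinary independent normal draws, combined with the weights (3.3), then give an efficient estimator with $O(\log n)$ draws per observation.

**Example II (Butler–Moffitt).** In the random effects probit model of Butler and Moffitt (1982),

$$\varphi(v,z,\theta)=\prod_{t=1}^T\Phi\big((2y_t-1)(x_t^\top\beta+\sigma v)\big),\qquad v\sim N(0,1).$$

Let the covariates be bounded. Then $\varphi\le1$, $\varphi$ is bounded below on $\mathcal B$, and $\|D^j\varphi\|\le C(1+|v|)^3$ for $j=1,2,3$. Both conclusions of Example I follow in the same way.

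## 7 Summary and conclusions

The bias of a simulated log-likelihood can be removed by changing the quadrature weights alone. Complex weights of fixed size $r$ cancel the simulation cumulants up to order $r$, and weights of random size cancel all of them. The estimator remains the maximizer of a smooth criterion built from one weighted sum per observation.

When the number of nodes per observation is capped, this gives the link functions of Table 1. In the worst case over the classes of Section 5, no estimator that evaluates the integrand only at the observed data can improve on them. For finite smoothness, the bounds agree in the leading constant. Measured in nodes per observation, a finite number of derivatives saves a factor of order $\log\log n$ over no smoothness at all.

The statistical results are asymptotic, and we report no numerical experiments. The constants in Theorems 3 and 6(a) are large and have not been optimized. The required sizes grow at least quadratically with the relative range of the simulator, which can be large in long panels. The leading constants for bounded and analytic integrands remain open.

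## Appendix: Technical results

We first show that choosing the nodes adaptively does not help to separate the two laws of a pair.

**Lemma 10.** *Let $P,P'$ be probability laws on a finite-dimensional space of continuous functions on $\Omega$. Assume that $(g(v_1),\dots,g(v_R))$ has the same law under both for all fixed nodes. Then this remains true if each $v_j$ is a measurable function of $g(v_1),\dots,g(v_{j-1})$.*

*Proof.* We use induction on $R$. The first node $v_1$ is fixed, and $g(v_1)$ has the same law under $P$ and $P'$. This settles $R=1$.

Let $P_x,P'_x$ be regular conditional laws given $g(v_1)=x$. For fixed $(v_2,\dots,v_R)$, the vector $(g(v_2),\dots,g(v_R))$ has the same law under $P_x$ and $P'_x$ for almost every $x$. Outside a single null set of $x$, this holds for a countable dense set of node tuples. Since the functions are continuous, weak convergence extends it to all tuples. Apply the induction hypothesis to $P_x,P'_x$ and integrate over $x$. ∎

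We now construct the pairs. Disjoint bumps with a hidden parity suffice in cases (a) and (b). Analytic functions admit no bumps, and there we use a determinant of partial derivatives, known as Cayley's operator.

**Lemma 11.** *Put $K=R+1$. For the spaces of Section 5 there are $(R,\delta)$-pairs with*

$$\delta=c^K\ \text{ in case (a)},\qquad\delta=(cK^{-\alpha})^K\ \text{ in case (b)},\qquad\delta=\exp(-CK^{1+1/d})\ \text{ in case (c)}.$$

*The constants depend only on $F$, and in case (a) the constant is absolute.*

*Proof.* In each case we construct a uniform sign $\chi$ and a random function $g$, and let $P_\pm$ be the law of $g$ given $\chi=\pm1$. The quantity in property 2 is then $|\mathbb E[\chi/a(g)]|$. We use repeatedly that, for a uniform sign $\sigma$, a uniform variable $U$ on $[-1,1]$ and a smooth function $T$,

$$\mathbb E[\sigma\,T(\sigma)]=\tfrac12\big(T(1)-T(-1)\big)=\mathbb E\,T'(U). \tag{A.1}$$

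*Cases (a) and (b).* Put $\alpha=k=0$ in case (a). Fix a nonzero smooth function $\phi\ge0$, supported in $(0,1)$, whose derivatives of order $0,\dots,k$ are bounded by one.

For case (a) and for $C^k_{\rm mix}$, let $\phi_l(v)=K^{-k}\phi(Kv^{(1)}-l+1)$ for $l=1,\dots,K$, where $v^{(j)}$ denotes the $j$-th coordinate of $v$. For $C^k$, put $m=\lceil K^{1/d}\rceil$ and choose $K$ of the functions

$$m^{-k}\prod_{j=1}^d\phi(mv^{(j)}-l_j),\qquad 0\le l_j<m.$$

In each case the $K$ functions have disjoint supports and a common integral $h$ with $cK^{-\alpha}\le Kh\le1$. Every sum $\sum_l\pm\phi_l$ has $F$-norm at most one.

Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs, and put

$$g=\sum_l\sigma_l\phi_l,\qquad\chi=\prod_l\sigma_l .$$

Any $R$ values of $g$ involve at most $K-1$ of the signs, so they are independent of $\chi$. This is property 1. Applying (A.1) in each coordinate, and then Jensen's inequality, gives

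$$\Big|\mathbb E\frac\chi{a(g)}\Big|=K!\Big(\frac h2\Big)^K\,\mathbb E\Big(1+\frac h2\sum_lU_l\Big)^{-K-1}\ge K!\Big(\frac h2\Big)^K\ge\Big(\frac{Kh}{2e}\Big)^K .$$

*Case (c).* Let $u_1,\dots,u_K$ be distinct elements of the orthonormal tensor cosine basis of $L^2(\Omega)$, with all frequency indices below $\lceil K^{1/d}\rceil$. The complex neighborhood is bounded, so

$$1\le\Lambda:=\max_{j,l}\|u_ju_l\|_F\le\exp(CK^{1/d}).$$

Put $h=1/(K^2\Lambda)$. For $\sigma\in[-1,1]^{K\times K}$ let $g_\sigma=h\sum_{j,l}\sigma_{jl}u_ju_l$. Then $\|g_\sigma\|_F\le1$ and $\int g_\sigma=h\operatorname{tr}\sigma$.

Draw a uniform permutation $\pi$ of $\{1,\dots,K\}$. Given $\pi$, let the entries of $\sigma$ be independent, with uniform signs in the positions $(j,\pi(j))$ and uniform variables on $[-1,1]$ elsewhere. Put

$$g=g_\sigma,\qquad\chi=\operatorname{sgn}(\pi)\prod_j\sigma_{j\pi(j)} .$$

Apply (A.1) and average over $\pi$. For smooth $T$, this gives

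$$\mathbb E[\chi\,T(\sigma)]=\frac1{K!}\,\mathbb E\Big[\Big(\det\Big[\frac\partial{\partial\sigma_{jl}}\Big]T\Big)(U)\Big], \tag{A.2}$$

where $U$ is uniform on $[-1,1]^{K\times K}$.

First take $T(\sigma)=\exp\big(\mathrm i\sum_{m=1}^Rt_mg_\sigma(v_m)\big)$ with real $t_m$. The differential operator multiplies $T$ by the determinant of the matrix

$$\Big[\mathrm i\,h\sum_{m=1}^Rt_m\,u_j(v_m)\,u_l(v_m)\Big]_{j,l=1}^K .$$

This matrix has rank at most $R<K$, so (A.2) vanishes. The characteristic functions of $(g(v_1),\dots,g(v_R))$ under $P_+$ and $P_-$ therefore agree, which is property 1.

Next take $T(\sigma)=1/a(g_\sigma)=(1+\frac h2\operatorname{tr}\sigma)^{-1}$. This function depends only on the diagonal entries, so only the identity permutation contributes to the determinant. By Jensen's inequality,

$$\Big|\mathbb E\frac\chi{a(g)}\Big|=\Big(\frac h2\Big)^K\,\mathbb E\Big(1+\frac h2\operatorname{tr}U\Big)^{-K-1}\ge\Big(\frac h2\Big)^K\ge\exp(-CK^{1+1/d}).\qquad∎$$
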